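# A SHORT PROOF OF THE REGRET BOUND FOR TEMPERED EMPIRICAL BAYES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider empirical Bayes estimation of the natural parameter of a continuous exponential family. Muralidharan (2012) bounded the regret of the tempered plug-in rule by the $L^2$ error of the underlying density estimate, assuming decay of the Fourier transforms.

We derive this bound from one pointwise identity and one line of Fourier analysis, with no intermediate lemma. The published constant $\sqrt{5/(2\pi)}$ has to be corrected to $\sqrt{1+2/\pi}$, and we show that the theorem is false with any smaller constant. The shorter proof also gives a better dependence on the tempering level, which we apply to chi-squared data.

*Key words and phrases:* Empirical Bayes, exponential family, Plancherel's theorem, regret bound, sharp constant, tempering.

## 1. Introduction

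Suppose that $\theta$ is drawn from an unknown prior $G$ and that, given $\theta$, an observation $z$ has density
$$f_\theta(z)=\exp(\theta z-\psi(\theta))f_0(z),$$
with $f_0$ absolutely continuous. Let $f_G=\int f_\theta\,dG$. The formula of Robbins (1956), obtained by differentiating the Laplace transform $f_G/f_0$, gives the posterior mean as
$$t_G=-\frac{f_0'}{f_0}+\frac{f_G'}{f_G}.\tag{1.1}$$
Given an estimate $\hat f$ of $f_G$ and a level $\rho>0$, the tempered empirical Bayes rule is
$$\hat t_\rho=-\frac{f_0'}{f_0}+\frac{\hat f'}{\hat f\vee\rho},\qquad \hat f\vee\rho=\max(\hat f,\rho).\tag{1.2}$$

Tempering is due to Zhang (1997). For normal means, Jiang and Zhang (2009) controlled the regret by Hellinger distance, using a recursion over derivatives. Chen and Wu (2026) obtained sharper bounds for light-tailed priors by polynomial approximation. Both arguments rely on the normal kernel.

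For general families, the corresponding result is Theorem 1 of Muralidharan (2012), and his is the only proof of it that we know. He first proves a lemma bounding the regret by $f_G$-weighted errors in $\hat f$ and $\hat f'$. He then estimates the low and high frequencies of the derivative error, converts between weighted and unweighted norms, and substitutes into the lemma. Zhao and Sugasawa (2026) state an analogue of the lemma for normal data with unknown variances.

Here we reduce the argument to two steps. An exact formula for $\hat t_\rho-t_G$ leads directly to unweighted norms, so the lemma and the later conversion of norms are not needed. A single Fourier integral, in which the low frequencies have a favorable sign, then bounds the derivative error. The whole proof is in Appendix A.1.

The original proof is already elementary, and we keep its basic ingredients: comparison with the tempered Bayes rule, the Lipschitz property of $x\mapsto x\vee\rho$, and Plancherel's theorem. The simplification is that fewer estimates are made. One of the omitted estimates was lossy, so the resulting inequality is also stronger.

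## 2. The Tempered Rule and Its Regret

### 2.1. Setup and notation

We regard the data used to construct $\hat f$ as fixed. Thus $\hat f$ is a given real function in $L^1$ or $L^2$, not necessarily a density, and $\hat f'$ is its derivative. When the Bayes risk is finite, conditioning on $z$ shows that the excess mean squared error of a rule $t$ over $t_G$, its *regret*, is
$$\Delta(t,G)=\int(t-t_G)^2f_G\,dz.\tag{2.1}$$

Write $\|g\|$ for the norm of $L^2(dz)$ and $g^*(u)=\int e^{iuz}g(z)\,dz$. Plancherel's theorem says that $\|g^*\|^2=2\pi\|g\|^2$. If $(1+|u|)g^*\in L^2$, then $g$ has a locally absolutely continuous version that vanishes at infinity, with $g'\in L^2$ and $(g')^*=-iug^*$. The hypotheses of Theorem 1 put $f_G$ and $\hat f$ in this class, because their transforms are locally square integrable.

Set
$$d=\|\hat f-f_G\|,\qquad W=\sup_z\frac{f_G(z)^{1/2}}{\hat f(z)\vee\rho},\qquad \kappa=\sqrt{1+\frac2\pi},$$
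and define the tempering term by
$$T(\rho,f_G)^2=\int_{f_G>0}\Big(1-\frac{f_G}{\rho}\Big)_+^2\Big(\frac{f_G'}{f_G}\Big)^2f_G\,dz.$$
If $d=0$, the regret of $\hat t_\rho$ equals $T(\rho,f_G)^2$. We therefore assume $d>0$.

### 2.2. The regret bound

**Theorem 1.** *Assume that $|f_G'|/(f_G\vee\rho)\le A(\rho)$ and that $|f_G^*(u)|,|\hat f^*(u)|\le H(u)$ for almost every $|u|\ge C$, where $\int_{|u|\ge C}u^2H^2\,du<\infty$. Put $L(a)=a^{-2}\int_{|u|\ge a}u^2H^2\,du$. Then, for every positive $a\ge C$ with $L(a)\le d^2$,*
$$\Delta(\hat t_\rho,G)^{1/2}\le W\big(\kappa a+A(\rho)\big)d+T(\rho,f_G).\tag{2.2}$$
*In particular, if $L^{-1}(d^2)$ denotes the infimum of such $a$,*
$$\Delta(\hat t_\rho,G)^{1/2}\le\frac1\rho\|f_G\|_\infty^{1/2}\big(\kappa L^{-1}(d^2)+A(\rho)\big)d+T(\rho,f_G).\tag{2.3}$$

Such values of $a$ exist because $L(a)\to0$ as $a\to\infty$. Inequality (2.3) is Theorem 1 of Muralidharan (2012), with its constant corrected as explained below. We have made explicit two conventions used in his proof: $A(\rho)$ bounds an absolute value, and $L$ is inverted on $[C,\infty)$.

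The theorem also covers jumps at the boundary of the support in the same way as the original. One may compute $H$ and $d$ from smooth extensions of $f_G$ and $\hat f$, since the pointwise step of the proof is used only on the support of $z$.

### 2.3. Aside: The best constant

The published statement has $\sqrt{5/(2\pi)}\approx0.89$ in place of $\kappa\approx1.28$. Its proof replaces $\|\hat f^*-f_G^*\|^2$ by $d^2$, whereas this quantity is $2\pi d^2$. Restoring the factor in that proof gives $\kappa$. The next result shows that no other argument can recover the printed value, so (2.3) is the theorem at its full valid strength.

**Theorem 2.** *If (2.3), with a constant $K$ in place of $\kappa$, holds whenever the hypotheses of Theorem 1 do, then $K\ge\kappa$. This remains true if $f_G$ and $\hat f$ are required to be smooth positive densities.*

The printed formula does become valid if $d$ is replaced throughout by $\|\hat f^*-f_G^*\|=\sqrt{2\pi}\,d$. Our proof gives that version too, on inserting $L(a)\le2\pi d^2$ in (A.2).

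## 3. Application: Chi-Squared Observations

The weight $W$ keeps $f_G$ and the denominator $\hat f\vee\rho$ together. This helps because, when $\hat f$ is accurate, the denominator is large wherever $f_G$ is large. The original lemma loses this information by replacing the denominator with $\rho$ at the outset.

**Corollary 1.** *In Theorem 1, $W^2\le(\rho+d\sqrt{\kappa a})/\rho^2$. In particular, $W\le\sqrt{2/\rho}$ when $\rho\ge d\sqrt{\kappa a}$.*

For an example, let $z\sim\chi^2_k/\theta$. The natural parameter is $-\theta/2$, so the tempered estimate of $\theta$ is
$$\hat t_\rho(z)=\frac{k-2}{z}-\frac{2\hat f'(z)}{\hat f(z)\vee\rho}.$$
Its regret is four times the regret for the natural parameter.

**Corollary 2.** *Let $k\ge5$, let $G$ be supported on $[M_1,M_2]\subset(0,\infty)$, and assume $|\hat f^*(u)|\le B|u|^{-k/2}$ for $|u|\ge C$. If $d\le1$ and $\rho=d^{(k-2)/(k-1)}$, then*
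$$\Delta(\hat t_\rho,G)=\mathcal O\big(d^{(k-4)/(k-1)}\big),$$
*with a constant depending only on $k,M_1,M_2,B$ and $C$.*

Under these hypotheses, Corollary 2 of Muralidharan (2012) states the exponent $2/5$, also with $\rho$ depending on $d$. Our exponent is larger for $k\ge7$ and equal for $k=6$. For $k=5$ we prove only the exponent $1/4$.

## 4. Conclusion

The regret bound follows from an identity for the error of the tempered rule and the sign of the multiplier $u^2-a^2$. These two steps give the best constant and a smaller weight.

Our example for Theorem 2 uses an oscillating carrier $f_0$. It leaves open the best constant within a fixed family, such as the normal or the chi-squared. We also have not shown that the exponent in Corollary 2 is optimal.

## Appendix: Proofs

Throughout, $f=f_G$, $h=\hat f-f$, $A=A(\rho)$, $T=T(\rho,f_G)$ and $\Delta=\Delta(\hat t_\rho,G)$.

### A.1. Proof of Theorem 1

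Let $D=\hat f\vee\rho$ and $F=f\vee\rho$. Then $|D-F|\le|h|$ and $1-f/F=(1-f/\rho)_+$. Almost everywhere on $\{f>0\}$,
$$\hat t_\rho-t_G=\frac{\hat f'}{D}-\frac{f'}{f}=\frac{h'-(f'/F)(D-F)}{D}-\Big(1-\frac fF\Big)\frac{f'}{f}.\tag{A.1}$$
Multiply by $f^{1/2}$ and take $L^2$ norms to get $\Delta^{1/2}\le W(\|h'\|+Ad)+T$.

Since $u^2-a^2\le u^2\mathbf 1\{|u|\ge a\}$, Plancherel's theorem gives
$$\|h'\|^2-a^2d^2=\frac1{2\pi}\int(u^2-a^2)|h^*|^2du\le\frac1{2\pi}\int_{|u|\ge a}u^2(2H)^2du=\frac2\pi a^2L(a).\tag{A.2}$$
As $L(a)\le d^2$, we have $\|h'\|\le\kappa ad$, which proves (2.2). For (2.3), use $W\le\|f\|_\infty^{1/2}/\rho$ and take the infimum over $a$. ∎

### A.2. Proof of Theorem 2

Fix an integer $m\ge1$ and $\epsilon\in(0,1/2)$. Let $\phi$ be the density proportional to $\exp(-z^{2m})$ and let $Q=\|\phi\|^2$. A change of scale shows that $Q/\|\phi\|_\infty=2^{-1/(2m)}$. With $c=\sqrt{2/\pi}$ and $n\ge2$, define
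$$q(z)=\epsilon\phi(z)\Big(\sin nz+\frac cn\sin n^2z\Big),\qquad f=\phi+q,\qquad\hat f=\phi-q.$$
The function $q$ is odd and $|q|\le2\epsilon\phi$, so $f$ and $\hat f$ are smooth positive densities. Take $f_0=f$ and let $G$ be the point mass at zero. Then $f_G=f$.

Both $f'/n$ and $q'/n$ differ from $\epsilon\phi(z)(\cos nz+c\cos n^2z)$ by at most $2|\phi'|/n$. Also $\int\phi'^2/\phi<\infty$ and $1+c^2=\kappa^2$. The Riemann–Lebesgue lemma therefore gives, as $n\to\infty$,
$$d^2\to2\epsilon^2Q,\qquad\frac1{n^2}\int f'q'\to\frac{\epsilon^2\kappa^2Q}{2},\qquad\frac1{n^2}\int\frac{f'^2}{\phi}\to\frac{\epsilon^2\kappa^2}{2}.\tag{A.3}$$

Take $H=|\phi^*|+|q^*|$ and $C=(1+\epsilon)n$. Since $\phi^*$ decays faster than any power, the transforms of $\phi$ and $\phi\sin nz$ contribute $o(1)$ to $\|uH\mathbf 1\{|u|\ge C\}\|$. Applying Plancherel's theorem to the remaining part of $q$,
$$C\,L(C)^{1/2}\le o(1)+\sqrt{2\pi}\,\Big\|\frac{\epsilon c}{n}\big(\phi\sin n^2z\big)'\Big\|=(1+o(1))\,n\epsilon\sqrt{2Q}.$$
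Hence $\limsup L(C)\le2\epsilon^2Q/(1+\epsilon)^2$, and $L(C)<d^2$ for large $n$. For each such $n$, enlarge $H$ to a positive function for which $L(C)=d^2$. Then $L$ is strictly decreasing and $L^{-1}(d^2)=C$.

Now fix such an $n$ and let $\rho\to\infty$. Once $\rho\ge2\|\phi\|_\infty$, both densities lie below $\rho$, and we may take $A=\|f'\|_\infty/\rho$, which tends to zero. With $I=\int f'^2/f\in(0,\infty)$,
$$\Delta=I-\frac2\rho\int f'\hat f'+\mathcal O(\rho^{-2}),\qquad T^2=I-\frac2\rho\int f'^2+\mathcal O(\rho^{-2}).$$
Thus $\rho(\Delta^{1/2}-T)\to2I^{-1/2}\int f'q'$, and (2.3) with constant $K$ implies
$$2\int f'q'\le KCd\,\big(\|f\|_\infty I\big)^{1/2}.$$
The left side is positive for large $n$, so $K>0$. Insert $\|f\|_\infty\le(1+2\epsilon)\|\phi\|_\infty$ and $I\le(1-2\epsilon)^{-1}\int f'^2/\phi$, divide by $n^2$, and apply (A.3). The result is
$$K\ge\kappa\,\frac{2^{-1/(4m)}}{1+\epsilon}\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^{1/2}.$$
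Let $\epsilon\to0$ and $m\to\infty$. ∎

### A.3. Proof of Corollary 1

Since $f\le D+|h|$ and $D\ge\rho$, we have $W^2\le1/\rho+\|h\|_\infty/\rho^2$. The classical argument for Agmon's inequality, together with (A.2), gives
$$h(z)^2=\int_{-\infty}^zhh'-\int_z^\infty hh'\le d\,\|h'\|\le\kappa ad^2.$$
Hence $\|h\|_\infty\le d\sqrt{\kappa a}$. ∎

### A.4. Proof of Corollary 2

Here $\lesssim$ hides constants depending only on $k,M_1,M_2,B$ and $C$. Put $r=k/2-1>1$ and $\delta=d^{2/(k-1)}\le1$, so that $\rho=\delta^r$ and $d=\delta^{r+1/2}$.

We have
$$|f^*(u)|\le\int(1+4u^2/\theta^2)^{-k/4}dG\lesssim|u|^{-k/2}.$$
So $H$ can be a constant multiple of $|u|^{-k/2}$, and then $L(a)\lesssim a^{1-k}$. A sufficiently large constant multiple of $1/\delta$ is therefore an admissible $a$, and Corollary 1 gives $W\lesssim\delta^{-r/2}$.

For $z>0$, $f(z)$ is a constant multiple of $z^r\int\theta^{k/2}e^{-\theta z/2}dG$. It follows that $f\lesssim z^re^{-M_1z/2}$ and $|f'/f|\le r/z+M_2/2$. Thus
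$$\frac{|f'|}{f\vee\rho}\lesssim\Big(1+\frac1z\Big)\min\big\{1,(z/\delta)^r\big\}\lesssim\frac1\delta,$$
and we may take $A\lesssim1/\delta$. Next, $(1-f/\rho)_+^2f\le\min(f,\rho)\le\rho^{1-1/r}f^{1/r}$, so
$$T^2\lesssim\int_0^\infty(1+z^{-2})\min(f,\rho)\,dz\lesssim\rho^{1-1/r}\int_0^\infty f^{1/r}dz+\int_0^\infty z^{-2}\min(z,\delta)^rdz\lesssim\delta^{r-1}.$$
By (2.2),
$$\Delta^{1/2}\lesssim\delta^{-r/2}\,\delta^{-1}\,\delta^{r+1/2}+\delta^{(r-1)/2}=2\delta^{(r-1)/2}.$$
Finally, $\delta^{r-1}=d^{(k-4)/(k-1)}$. ∎
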